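# Approximate Homomorphisms in the Rank Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a matrix-valued function $f$ on an abelian group approximately additive if $f(x+y)-f(x)-f(y)$ always has rank at most $r$. Kazhdan and Ziegler asked whether such a function must lie within bounded rank of a homomorphism, with a bound independent of the size of the matrices. To our knowledge this has remained open even for maps from the integers to complex matrices.

We show that the answer is yes, for complex matrices and every countable abelian group. The bound is an absolute constant times $r$, which is the best possible order. The result tolerates additive noise and extends to polynomial maps. One step of our proof resembles the oracle-problem method that Xu, Caramanis and Sanghavi developed for robust PCA. An auxiliary program fits a homomorphism while setting some directions aside as outliers. We never identify its solution. Its optimality conditions alone show that the outliers are few and that the fit is good everywhere else.

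## I. Introduction

Let $f$ map the integers to $n\times n$ complex matrices, and suppose that
$$
\operatorname{rank}\big(f(x+y)-f(x)-f(y)\big)\le r\qquad\text{for all }x,y.
$$
Nothing else is assumed. The error matrices may have any magnitude, and their row and column spaces may vary arbitrarily with $x$ and $y$. Is there a matrix $M$ such that $\operatorname{rank}(f(x)-xM)$ is bounded, for all $x$, in terms of $r$ *alone*?

The question comes from the work of Kazhdan and Ziegler on approximate cohomology [1], and it makes sense for any abelian group in place of $\mathbb Z$. Its counterpart for errors of small *norm* is a classical theorem of Hyers [2], in which the homomorphism is found by averaging. Averaging is of no direct use here, because an average of low-rank matrices typically has full rank.

A second difficulty is that the homomorphism is not determined. If $M$ works, then so does any low-rank perturbation of $M$, with a slightly larger bound. Moreover, a few rows and columns of $f$ can be overwritten with arbitrary values at little cost in $r$. This is the situation of PCA with outliers, where a few columns are lost entirely and one aims only to describe the rest.

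*Our results:* We answer the question affirmatively, with a bound linear in $r$. One absolute constant serves for all countable abelian groups; in particular, it does not depend on the number of generators. For the integers, the result holds over every field of characteristic zero and for spaces of any dimension. We also treat errors that are only close to low rank, and we extend the exact result from homomorphisms to polynomials.

### Related Work

Kazhdan and Ziegler [1] proved a bound in positive characteristic, for vector spaces over finite fields, using the inverse theory of the Gowers norms. In characteristic zero we know of two results, both for the group $\mathbb Z$. Draisma, Eggermont, Seynnaeve, Tairi and Ventura [3] settled the case of *diagonal* matrices, where rank is Hamming weight. Seynnaeve, Tairi and Vargas [4] settled the case of *symmetric* matrices with $r=1$. We know of no earlier bound for general matrices.

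We borrow the term "oracle problem" from Outlier Pursuit [5], which also trades a surrogate for rank against a penalty on outliers. There the optimum of the convex program cannot be written down, so the usual certificates of exact recovery are unavailable. The authors instead study an oracle problem that has the desired structure built in. From its optimality conditions they deduce that the influence of the outliers is capped by the regularization parameter, whatever their size [5, Lemmas 6 and 7]. Our optimality conditions give a similar cap, but outliers are shrunk rather than subtracted. Shrinking never increases the rank of an error, so it preserves the hypothesis on $f$.

Several other ingredients have precedents. Log-determinants were used as surrogates for rank in [6]. Rescaling data until no direction dominates underlies the estimators of Tyler and Kent [7], [8], Forster's transform [9], and its use for subspace recovery in [10]. Testing linearity with Gaussian queries and Hermite expansions appears in [11], and our passage from average to pointwise bounds is the self-correction argument of [12]. Lemma 6 is a quantitative variant of an argument of Flanders [13].

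## II. Problem Setup

Let $G$ be an abelian group and $f:G\to\mathbb C^{n\times n}$. The *defect* of $f$ is
$$
\partial f(x,y)=f(x+y)-f(x)-f(y).
$$
A *homomorphism* is a map $\chi$ with $\partial\chi=0$. Given that $\partial f$ has low rank everywhere, we seek $\chi$ such that the *residual* $f-\chi$ has low rank everywhere.

In the noisy case we assume only that $\partial f$ is near a low-rank matrix. We measure this by
$$
\operatorname{dist}_r(X)=\min\{\|X-L\|_F:\ \operatorname{rank}L\le r\},
$$
which is a continuous function of $X$.

### A. Incoherence: When does the defect control the residual?

The residual $Y=f-\chi$ has the same defect as $f$, so we would like to bound $Y$ in terms of $\partial Y$. This requires that $Y(x)+Y(y)$ be about twice as large in rank as each summand. That fails when the summands share their row or column spaces. The following condition excludes such sharing.

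**Definition:** A random Hermitian matrix $W$ is *$\lambda$-incoherent* if
$$
\mathbb E\,\big[W^2(I+W^2)^{-1}\big]\preceq\lambda I .
$$

The matrix inside the expectation is a smoothed projection onto the range of $W$. Thus $W$ may have arbitrarily large eigenvalues, provided their eigenvectors favor no fixed direction. Incoherence is not a hypothesis of our theorems. The oracle problem will produce it.

**Other Notation and Preliminaries:** We write $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms, and $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values. For a random matrix, $\|X\|_{L^2}=(\mathbb E\|X\|_F^2)^{1/2}$. Our continuous substitute for the square root of the rank is
$$
\nu(X)=\Big(\sum_j\min\{1,s_j(X)^2\}\Big)^{1/2}.
$$
For Hermitian $X$ we set
$$
\phi(X)=X^2(I+X^2)^{-1},\qquad \psi(X)=X(I+X^2)^{-1},\qquad t(X)=\phi(X)-\mathrm i\,\psi(X).
$$
Then $t(X)$ is a normal contraction, $t(X)^*t(X)=\phi(X)$, and $I-t(X)=(I-\mathrm iX)^{-1}$. It follows that
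$$
\|t(X)t(X')\|_F^2=\operatorname{tr}\phi(X)\phi(X'),\qquad \nu(X)^2\le2\operatorname{tr}\phi(X).\tag{1}
$$
The $j$th coordinate of a vector $x$ is $x^{(j)}$, and $\mathbf e_j$ is the $j$th unit vector. We write $[x]$ for the integer vector nearest to $x$; ties will have probability zero.

## III. Main Results and Consequences

### A. Stability

Throughout, $c_1=4\cdot10^8$ and $c_2=8000$. We have not tried to optimize these constants.

**Theorem 1 (Noiseless Case).** *Let $G$ be a countable abelian group, and let $f:G\to\mathbb C^{n\times n}$ satisfy $\operatorname{rank}\partial f(x,y)\le r$ for all $x,y$. Then there is a homomorphism $\chi:G\to\mathbb C^{n\times n}$ such that*
$$
\operatorname{rank}\big(f(x)-\chi(x)\big)\le c_1r\qquad\text{for all }x\in G.
$$

For the integers, the homomorphism can be named and the field is immaterial.

**Corollary 1.** *Let $V,V'$ be vector spaces over a field of characteristic zero, and let $f:\mathbb Z\to\operatorname{Hom}(V,V')$ satisfy $\operatorname{rank}\partial f(x,y)\le r$ for all $x,y$. Then $\operatorname{rank}(f(x)-xf(1))\le2c_1r$ for all $x$.*

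*Proof.* Rank is detected on finite-dimensional subspaces and quotients, so we may assume that the values of $f$ are square matrices. Their entries generate a countable field of characteristic zero, which embeds in $\mathbb C$. With $\chi$ from Theorem 1,
$$
f(x)-xf(1)=\big(f(x)-\chi(x)\big)-x\big(f(1)-\chi(1)\big).\qquad\blacksquare
$$

The next theorem allows errors of small rank and errors of small norm together.

**Theorem 2 (Noisy Case).** *Let $G$ be a finitely generated abelian group, $r\ge1$ an integer, and $\varepsilon\ge0$. Let $f:G\to\mathbb C^{n\times n}$ satisfy $\operatorname{dist}_r(\partial f(x,y))\le\varepsilon$ for all $x,y$. Then there is a homomorphism $\chi$ such that*
$$
\operatorname{dist}_{c_1r}\big(f(x)-\chi(x)\big)\le c_2\varepsilon\qquad\text{for all }x\in G.
$$

For higher degrees, write $\Delta_hf(x)=f(x+h)-f(x)$.

**Theorem 3 (Polynomial Case).** *For each $d\ge0$ there is a constant $C_d$, depending only on $d$, with the following property. Suppose $f:\mathbb Z^m\to\mathbb C^{n\times n}$ satisfies*
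$$
\operatorname{rank}\Delta_{h_1}\cdots\Delta_{h_{d+1}}f(x)\le r\qquad\text{for all }x,h_1,\dots,h_{d+1}.
$$
*Then there is a matrix polynomial $p$ of degree at most $d$ such that $\operatorname{rank}(f(x)-p(x))\le C_dr$ for all $x$.*

### B. Sharpness

The order of the bound in Theorem 1 cannot be improved. If the defect attains rank $r$, then every residual has rank at least $r/3$ somewhere.

With several generators, it no longer suffices to match $f$ on the generators as in Corollary 1. On $\mathbb Z^n$ with $n\ge2$, the map $f(x)=xx^\top$ has defect of rank at most $2$. The matching homomorphism is $\operatorname{diag}(x)$, and the residual has rank $n$ at $x=(1,\dots,1)$.

Commutativity cannot be weakened to nilpotency. Consider the group of triples $(u,v,Z)\in\mathbb Z^n\times\mathbb Z^n\times\mathbb Z^{n\times n}$ with product
$$
(u,v,Z)(u',v',Z')=(u+u',\,v+v',\,Z+Z'+uv'^\top).
$$
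The map $f(u,v,Z)=Z$ has defect of rank at most $1$. The element $(0,0,I)$ is a product of commutators, so every homomorphism vanishes there, while $f$ has rank $n$. Hence amenability, which suffices for Hyers's theorem, does not suffice here.

## IV. Proof of Theorems 1 and 2

Both theorems follow from a statement about $\nu$ on finite sets.

**Proposition 1.** *Let $\kappa>0$, and let $f:\mathbb Z^m\to\mathbb C^{n\times n}$ satisfy $\nu(\partial f(x,y))\le\kappa$ for all $x,y$. For every finite $\Omega\subset\mathbb Z^m$ there is a homomorphism $\chi$ such that $\nu(f(x)-\chi(x))\le5200\,\kappa$ for all $x\in\Omega$.*

### Roadmap of the Proof

1. We set up an oracle problem that chooses a homomorphism and a space of outlier directions. Its optimality conditions make the weighted residual incoherent and supply a certificate orthogonal to all homomorphisms.
2. We use these two facts to bound the weighted residual, and with it the number of outliers. This proves Proposition 1.
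3. We pass to a limit to obtain a single homomorphism for the whole group.

We begin with four lemmas.

**Lemma 1.**
1. *$\nu(X)^2=\min_L\big(\operatorname{rank}L+\|X-L\|_F^2\big)$.*
2. *$\nu(X+X')\le\nu(X)+\nu(X')$.*
3. *$\nu(AXB)\le\nu(X)$ whenever $\|A\|,\|B\|\le1$.*

*Proof.* Part 1 follows from the Eckart–Young theorem. For part 2, write $\nu(X)^2=a+b^2$ and $\nu(X')^2=a'+b'^2$, where $a,a'$ are the optimal ranks and $b,b'$ the optimal distances. Then
$$
\nu(X+X')^2\le a+a'+(b+b')^2\le\big(\nu(X)+\nu(X')\big)^2.
$$
Part 3 holds because contractions do not increase singular values. ∎

**Lemma 2.** *For Hermitian $X,X'$, we have $\|t(X)-t(X')\|_F\le\nu(X-X')$.*

*Proof.* Put $R=(I-\mathrm iX)^{-1}$ and $R'=(I-\mathrm iX')^{-1}$, so that $t(X')-t(X)=R-R'$. Since $2R-I$ and $2R'-I$ are unitary, $\|R-R'\|\le1$. Also $R-R'=\mathrm iR(X-X')R'$, and $R,R'$ are contractions. Hence $s_j(R-R')\le\min\{1,s_j(X-X')\}$ for every $j$. ∎

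The next lemma says that $t$ is nearly additive on matrices with little overlap, however large they are.

**Lemma 3.** *For Hermitian $X,X'$,*
$$
\|t(X+X')-t(X)-t(X')\|_F\le5\,\|t(X)t(X')\|_F.\tag{2}
$$
*If $X_1,\dots,X_4$ are random Hermitian matrices with $\|t(X_i)t(X_j)\|_{L^2}\le\omega$ for all $i\ne j$, then*
$$
\Big\|\,t\Big(\sum_{i=1}^4X_i\Big)-\sum_{i=1}^4t(X_i)\Big\|_{L^2}\le105\,\omega.\tag{3}
$$

*Proof.* Keep $R,R'$ as above, and let $K=t(X)t(X')$. Then $I-K=R+R'-RR'$, so
$$
R^{-1}(I-K)R'^{-1}=I-\mathrm i(X+X').
$$
In particular $I-K$ is invertible, and
$$
E:=\big(I-\mathrm i(X+X')\big)^{-1}-R'R=R'\big((I-K)^{-1}-I\big)R.
$$
Split the singular value decomposition as $K=K_0+K_1$, where $K_1$ carries the singular values exceeding $1/2$. Then
$$
\|(I-K_0)^{-1}-I\|_F\le2\|K_0\|_F
$$
and
$$
\operatorname{rank}\big((I-K)^{-1}-(I-K_0)^{-1}\big)\le\operatorname{rank}K_1\le4\|K_1\|_F^2 .
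$$
Lemma 1 gives $\nu(E)\le2\|K\|_F$. Since $E$ is a difference of two contractions, $\|E\|_F\le2\nu(E)\le4\|K\|_F$. Finally,
$$
t(X+X')-t(X)-t(X')=-E-t(X')t(X),
$$
and the last term has Frobenius norm $\|K\|_F$ by (1). This proves (2).

For (3), write $t_i=t(X_i)$ and
$$
t(X_1+X_2)=t_1+t_2+E_1,\qquad t(X_3+X_4)=t_3+t_4+E_2 .
$$
By (2), $E_1$ and $E_2$ have $L^2$ norm at most $5\omega$. The product of the two displayed matrices equals
$$
E_1\,t(X_3+X_4)+(t_1+t_2)E_2+(t_1+t_2)(t_3+t_4),
$$
which has $L^2$ norm at most $5\omega+10\omega+4\omega=19\omega$. One more use of (2) bounds the left side of (3) by $95\omega+10\omega$. ∎

The last lemma lets us replace Gaussian vectors by lattice points. Its proof is in the Appendix.

**Lemma 4.** *Let $\xi$ be a random vector with a density on $\mathbb R^a$. Let $\Lambda:\mathbb Z^a\to\mathbb Z^b$ be a surjective homomorphism, extended linearly to $\mathbb R^a$, and let $g\in\mathbb Z^b$. Then the total variation distance between $\Lambda[N\xi]+g$ and $[N\Lambda\xi]$ tends to $0$ as $N\to\infty$.*

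### A. Oracle Problem and Optimality Conditions

Let $f$ be as in Proposition 1. We first make it odd and Hermitian by setting
$$
f_{\rm o}(x)=\frac{f(x)-f(-x)}2,\qquad F(x)=\begin{pmatrix}0&f_{\rm o}(x)\\ f_{\rm o}(x)^*&0\end{pmatrix}.
$$
We have $f(x)+f(-x)=-\partial f(0,0)-\partial f(x,-x)$ and $2\,\partial f_{\rm o}(x,y)=\partial f(x,y)-\partial f(-x,-y)$. Lemma 1 therefore gives
$$
\nu\big(f(x)-f_{\rm o}(x)\big)\le2\kappa,\qquad \nu\big(\partial F(x,y)\big)\le2\sqrt2\,\kappa\le3\kappa.\tag{4}
$$

Fix an integer $N\ge2$. For $x\in\mathbb R^m$, let $q(x)=[Nx]$ if $\|x\|_2\le N$, and $q(x)=0$ otherwise. Let $z=q(x)$, where $x$ is a standard Gaussian vector. The law of $z$ is symmetric and finitely supported, and it gives positive mass to each $\mathbf e_j$. Set $\lambda=150^{-2}$.

**Oracle Problem:**
$$
\begin{array}{ll}
\text{Minimize:}&\mathbb E\log\det\big(I+W(z)^2\big)-2\lambda\log\det S\\[3pt]
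\text{Subject to:}&W=S^{1/2}(F-\chi)S^{1/2},\qquad 0\prec S\preceq I,\\[3pt]
&\chi\text{ is a homomorphism with Hermitian values.}
\end{array}\tag{5}
$$

The first term is a surrogate for the rank of the residual. The second charges for shrinking. We call the range of $I-S$ the *outlier space*.

**Lemma 5.** *Problem (5) has an optimal solution. For any optimal solution, put*
$$
\Phi=\mathbb E\,\phi(W(z)),\qquad D=\operatorname{tr}\Phi,\qquad k=\operatorname{rank}(I-S).
$$
*Then*
$$
\text{(a)}\ \ \mathbb E\big[z^{(j)}\psi(W(z))\big]=0\ \text{ for all }j;\qquad
\text{(b)}\ \ \Phi\preceq\lambda I;\qquad
\text{(c)}\ \ \lambda k\le D.
$$

*Proof.* Both terms of the objective are nonnegative. On a sublevel set, the second term forces $S\succeq cI$ for some $c>0$. The first term bounds each $\|W(\mathbf e_j)\|$, and hence each $\|\chi(\mathbf e_j)\|$. So sublevel sets are compact, and the minimum is attained.

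Let $A=S^{1/2}$ at an optimal solution, and let $H$ be Hermitian. Replace $\chi(z)$ by $\chi(z)+\tau z^{(j)}A^{-1}HA^{-1}$. The derivative of the objective at $\tau=0$ is
$$
-2\operatorname{tr}\big(H\,\mathbb E[z^{(j)}\psi(W(z))]\big).
$$
It vanishes for every $H$, which proves (a).

Next keep $\chi$ fixed and replace $S$ by $A(I+\tau H)A$. This turns $\det(I+W^2)$ into $|\det(I+\mathrm i(I+\tau H)W)|^2$. Since $\mathrm iW(I+\mathrm iW)^{-1}=\phi(W)+\mathrm i\psi(W)$, the derivative of the objective at $\tau=0$ is
$$
2\operatorname{tr}\big(H(\Phi-\lambda I)\big).
$$
It is nonnegative whenever the perturbation is feasible for small $\tau>0$. Every $H\preceq0$ is feasible, which gives (b). The orthogonal projection $P$ onto the outlier space is also feasible, because it commutes with $S$ and the eigenvalues of $S$ on its range are below $1$. Hence $\lambda k\le\operatorname{tr}(P\Phi)\le D$. ∎

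Condition (a) says that $\psi(W)$ is orthogonal to every homomorphism, so it plays the role of a dual certificate. Condition (b) is incoherence. Condition (c) reduces counting the outliers to bounding $D$.

### B. Bounding the Number of Outliers

We now prove Proposition 1. For each $N$, fix an optimal solution of (5). Below, $o(1)$ refers to $N\to\infty$ with $m$, $n$ and $\Omega$ fixed. The solution varies with $N$, but $\nu(X)$ and $\|t(X)\|_F$ are at most $\sqrt{2n}$ for every Hermitian $X$ of size $2n$. A change of $o(1)$ in total variation therefore changes each expectation below by $o(1)$.

**Step 1: A random linear relation.** Let $x_1,\dots,x_4$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $x_0=(x_1+\dots+x_4)/2$. Then $x_0$ is also standard Gaussian. Define
$$
z_i=[Nx_i]\quad(0\le i\le3),\qquad z_4=2z_0-z_1-z_2-z_3 .
$$
The vector $\xi=(x_0,x_1,x_2,x_3)$ has a density. Each pair $(x_i,x_j)$ with $0\le i<j\le4$ has the form $\Lambda\xi$ for a surjective $\Lambda:\mathbb Z^{4m}\to\mathbb Z^{2m}$, and then $(z_i,z_j)=\Lambda[N\xi]$. By Lemma 4,
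$$
(z_i,z_j)\ \text{ and }\ \big(q(x_i),q(x_j)\big)\ \text{ are within }o(1)\text{ in total variation.}\tag{6}
$$

**Step 2: The upper estimate.** Write $W_i=W(z_i)$. Since $\chi$ is additive and $z_1+\dots+z_4=2z_0$,
$$
\sum_{i=1}^4W_i-2W_0=A\big(\partial F(z_0,z_0)-\partial F(z_1,z_2)-\partial F(z_3,z_4)-\partial F(z_1+z_2,z_3+z_4)\big)A .
$$
Here $A=S^{1/2}$ is a contraction. By (4) and Lemmas 1 and 2,
$$
\Big\|\,t\Big(\sum_{i=1}^4W_i\Big)-t(2W_0)\Big\|_F\le12\kappa .
$$
For $1\le i<j\le4$, equations (1) and (6) and Lemma 5(b) give
$$
\|t(W_i)t(W_j)\|_{L^2}^2=\operatorname{tr}\Phi^2+o(1)\le\lambda D+o(1).
$$
We apply (3). Since $105\sqrt\lambda=0.7$,
$$
\Big\|\sum_{i=1}^4t(W_i)-t(2W_0)\Big\|_{L^2}\le12\kappa+0.7\sqrt D+o(1).
$$
The square of the left side expands into expectations that involve at most two of the $z_i$, so (6) applies to each of them. With $T(x)=t(W(q(x)))$ and $\widetilde T(x)=t(2W(q(x)))$, we obtain
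$$
\Big\|\sum_{i=1}^4T(x_i)-\widetilde T(x_0)\Big\|_{L^2}\le12\kappa+0.7\sqrt D+o(1).\tag{7}
$$

**Step 3: The lower estimate.** Expand $T=\sum_{d\ge0}T_d$ entrywise into Hermite components, and let $w_d=\|T_d(x)\|_{L^2}^2$. Then $\sum_dw_d=D$. The correlation between $x_i$ and $x_0$ is $1/2$, so
$$
\mathbb E[T_d(x_i)\mid x_0]=2^{-d}\,T_d(x_0).
$$
Among functions of $x_0$, the conditional expectation is the closest to $\sum_iT(x_i)$ in $L^2$. Therefore
$$
\begin{aligned}
\Big\|\sum_{i=1}^4T(x_i)-\widetilde T(x_0)\Big\|_{L^2}^2
&\ge\Big(16w_0+4\sum_{d\ge1}w_d\Big)-16\sum_{d\ge0}4^{-d}w_d\\
&\ge3\,(D-w_0-w_1).
\end{aligned}\tag{8}
$$

The optimality conditions control $w_0$ and $w_1$. Since $W\circ q$ is odd, $\phi(W\circ q)$ is even and $\psi(W\circ q)$ is odd. Thus $T_0=\Phi$, and Lemma 5(b) gives $w_0=\operatorname{tr}\Phi^2\le\lambda D$. By parity and Lemma 5(a),
$$
w_1=\sum_{j=1}^m\Big\|\,\mathbb E\Big[\Big(x^{(j)}-\frac{q(x)^{(j)}}N\Big)\psi\big(W(q(x))\big)\Big]\Big\|_F^2
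\le2n\,\mathbb E\Big\|x-\frac{q(x)}N\Big\|_2^2=o(1).
$$
We have $\sqrt{3(1-\lambda)}>1.7$, so (7) and (8) yield
$$
\sqrt D\le12\kappa+o(1).\tag{9}
$$

**Step 4: Removing the weights.** Let $Y=F-\chi$. The difference
$$
Y-W=(I-A)Y+AY(I-A)
$$
has rank at most $2k$ at every point. By Lemma 1, (1), Lemma 5(c) and (9),
$$
\mathbb E\,\nu(Y(z))\le\sqrt{2k}+\sqrt{2D}\le151\sqrt{2D}\le2563\,\kappa+o(1).
$$

**Step 5: From an average to every point.** For $g\in\Omega$ we have
$$
Y(g)=Y(z+g)-Y(z)-\partial F(z,g).
$$
By Lemma 4, $z+g$ and $z$ are within $o(1)$ in total variation. Applying $\nu$ and taking expectations gives $\nu(Y(g))\le5129\,\kappa+o(1)$.

Let $\chi'$ be the upper right $n\times n$ block of $\chi$. By Lemma 1 and (4),
$$
\nu\big(f(g)-\chi'(g)\big)\le5131\,\kappa+o(1)\qquad(g\in\Omega).
$$
Since $\kappa>0$ and $\Omega$ is finite, any sufficiently large $N$ proves Proposition 1. ∎

### C. Passing to the Limit

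The homomorphisms from Proposition 1 may diverge as $\Omega$ grows. The next lemma removes the divergent part at a small cost in rank. Let $\Omega_0=\{0,1,\dots,n\}^m$.

**Lemma 6.** *Let $\chi:\mathbb Z^m\to\mathbb C^{n\times n}$ be a homomorphism. Suppose that for each $x\in\Omega_0$, at most $\rho$ singular values of $\chi(x)$ exceed $1$. Then there is a homomorphism $\bar\chi$ such that*
$$
\operatorname{rank}\big(\chi(x)-\bar\chi(x)\big)\le2\rho\ \text{ for all }x\in\mathbb Z^m,\qquad \|\bar\chi(\mathbf e_j)\|\le b_n\ \text{ for all }j,
$$
*where $b_n$ depends only on $n$.*

*Proof.* Let $v(X)=\prod_i\max\{1,s_i(X)\}$. This quantity is unitarily invariant and bounds the modulus of every minor of $X$. Choose $x_*\in\Omega_0$ maximizing $v(\chi(x))$, and call the maximum $v_*$. After unitary changes of basis on both sides, $X_*=\chi(x_*)$ is diagonal with its singular values in decreasing order. Suppose that $u\le\rho$ of them exceed $1$. Their product is $v_*$.

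Fix $j$ and let $M=\chi(\mathbf e_j)$. Each minor of $X_*+\tau M$ is a polynomial in $\tau$ of degree at most $n$. It is bounded by $v_*$ at the $n+1$ consecutive integers $\tau\in[-n,n]$ for which $x_*+\tau\mathbf e_j\in\Omega_0$. By Lagrange interpolation, its derivative at $0$ has modulus at most $b'_nv_*$, where $b'_n$ depends only on $n$.

Let $\delta(\tau)$ be the leading $u\times u$ minor, with $\delta=1$ if $u=0$. For $a,c>u$, consider the minor on rows $1,\dots,u,a$ and columns $1,\dots,u,c$. The corresponding submatrix of $X_*$ is diagonal, so the derivative of this minor at $0$ is
$$
v_*M_{ac}+(X_*)_{ac}\,\delta'(0).
$$
Since $|(X_*)_{ac}|\le1$, we get $|M_{ac}|\le2b'_n$. Define $\bar\chi$ by setting the first $u$ rows and columns of $\chi$ to zero in these bases. ∎

**Proof of Theorem 2.** First let $G=\mathbb Z^m$. Choose finite sets $\Omega_0\subset\Omega_1\subset\cdots$ with union $\mathbb Z^m$. For $\ell\ge1$, put
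$$
\varepsilon_\ell=\varepsilon+1/\ell,\qquad\theta_\ell=\sqrt r/\varepsilon_\ell,\qquad\rho=2\cdot5200^2\,r .
$$
By Lemma 1, $\nu(\theta_\ell\,\partial f)\le\sqrt{2r}$. Proposition 1, applied to $\theta_\ell f$, gives a homomorphism $\chi_\ell$ with $\nu(\theta_\ell(f-\chi_\ell))^2\le\rho$ on $\Omega_\ell$. By Lemma 1 again,
$$
\operatorname{dist}_\rho\big(f(x)-\chi_\ell(x)\big)\le\sqrt\rho/\theta_\ell\le c_2\varepsilon_\ell\qquad(x\in\Omega_\ell).
$$
In particular, for $x\in\Omega_0$, at most $\rho$ singular values of $\chi_\ell(x)$ exceed
$$
B=\max_{x\in\Omega_0}\|f(x)\|+c_2(\varepsilon+1).
$$
Apply Lemma 6 to $\chi_\ell/B$ and scale back. We obtain homomorphisms $\bar\chi_\ell$, bounded on the generators uniformly in $\ell$, such that $\operatorname{dist}_{3\rho}(f-\bar\chi_\ell)\le c_2\varepsilon_\ell$ on $\Omega_\ell$. A subsequence converges pointwise to a homomorphism $\chi$. By continuity,
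$$
\operatorname{dist}_{3\rho}\big(f(x)-\chi(x)\big)\le c_2\varepsilon\qquad(x\in\mathbb Z^m).\tag{10}
$$

Now let $G=\mathbb Z^m/\Gamma$. Lift $f$ to $\mathbb Z^m$, take $\chi$ as in (10), and extend it linearly to $\mathbb Q^m$. For $x\in\Gamma$ and integers $j\ge1$ we have $f(jx)=f(0)$, so
$$
\operatorname{dist}_{3\rho}\big(f(0)/j-\chi(x)\big)\le c_2\varepsilon/j .
$$
Letting $j\to\infty$ shows that $\operatorname{rank}\chi(x)\le3\rho$ on $\Gamma$, and hence on its rational span. Let $\Pi$ be a linear projection of $\mathbb Q^m$ onto that span. Then $\chi-\chi\circ\Pi$ vanishes on $\Gamma$ and defines a homomorphism on $G$. It differs from $\chi$ by rank at most $3\rho$ at every point. Since $6\rho\le c_1r$, the theorem follows. ∎

**Proof of Theorem 1.** If $r=0$, take $\chi=f$. Otherwise, regard the entries of the matrices $\chi(x)$, $x\in G$, as countably many unknowns. Additivity and the bounds $\operatorname{rank}(f(x)-\chi(x))\le c_1r$ are polynomial equations in these unknowns. Their coefficients lie in the countable field $\mathbb K\subset\mathbb C$ generated by the entries of $f$.

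Any finite set of these equations involves only a finitely generated subgroup, so it has a solution by Theorem 2 with $\varepsilon=0$. The equations therefore generate a proper ideal of the polynomial ring over $\mathbb K$. The quotient by a maximal ideal containing it is a countable field extension of $\mathbb K$. This extension embeds in $\mathbb C$ over $\mathbb K$, because $\mathbb C$ is algebraically closed and has uncountable transcendence degree over $\mathbb K$. The images of the unknowns define $\chi$. ∎

## V. Proof of Theorem 3: The Case of Polynomials

As in the classical stability theory of polynomials [14], we pass through maps that are additive in each variable. To correct one variable without disturbing the others, we evaluate the others at a generic point. We then recover them by differentiation, which at most doubles the rank.

**Lemma 7.** *For each $d\ge1$ there is a constant $a_d$ with the following property. Suppose $B:(\mathbb Z^m)^d\to\mathbb C^{n\times n}$ has defect of rank at most $r$ in each variable when the others are fixed. Then there is a $d$-linear map $\beta$ with $\operatorname{rank}(B-\beta)\le a_dr$ everywhere.*

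*Proof.* Theorem 1 gives $a_1=c_1$. Let $d\ge2$, and write $h=(h_2,\dots,h_d)$. By induction, for each $x\in\mathbb Z^m$ there is a $(d-1)$-linear map $\beta_x$ with
$$
\operatorname{rank}\big(B(x,h)-\beta_x(h)\big)\le a_{d-1}r\qquad\text{for all }h.
$$
Hence $\beta_{x+y}(h)-\beta_x(h)-\beta_y(h)$ has rank at most $r'=(3a_{d-1}+1)r$ for all integer $h$. Its minors are polynomials in $h$, so the same bound holds for complex $h$.

Let $\mathbb K\subset\mathbb C$ be the countable field generated by the coefficients of all the $\beta_x$. Choose $\zeta=(\zeta_2,\dots,\zeta_d)\in(\mathbb C^m)^{d-1}$ with coordinates algebraically independent over $\mathbb K$. Theorem 1, applied to $x\mapsto\beta_x(\zeta)$, gives a homomorphism $\chi$ with
$$
\operatorname{rank}\big(\beta_x(\zeta)-\chi(x)\big)\le c_1r'\qquad\text{for all }x.
$$

In characteristic zero, a derivation of a field extends to every field extension. Extend each partial derivative $\partial/\partial\zeta_l^{(j)}$ of $\mathbb K(\zeta)$ to a derivation $\mathcal D_{l,j}$ of $\mathbb C$. For integer $h$, define the operator
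$$
\mathcal D_h=\Big(\sum_jh_2^{(j)}\mathcal D_{2,j}\Big)\cdots\Big(\sum_jh_d^{(j)}\mathcal D_{d,j}\Big),
$$
acting entrywise on matrices. Since $\beta_x$ is multilinear with coefficients in $\mathbb K$, we have $\mathcal D_h\,\beta_x(\zeta)=\beta_x(h)$.

A derivation $\mathcal D$ satisfies $\mathcal D(UV)=\mathcal D(U)V+U\mathcal D(V)$. Applied to a rank factorization, this shows that it at most doubles the rank. The map $\beta(x,h)=\mathcal D_h\,\chi(x)$ is additive in each of its $d$ variables, and
$$
\operatorname{rank}\big(\beta_x(h)-\beta(x,h)\big)\le2^{d-1}c_1r'.
$$
The lemma follows with $a_d=a_{d-1}+2^{d-1}c_1(3a_{d-1}+1)$. ∎

We prove Theorem 3 by induction on $d$. For $d=0$, take $p=f(0)$ and $C_0=1$. For $d\ge1$, let
$$
B(h_1,\dots,h_d)=\Delta_{h_1}\cdots\Delta_{h_d}f(0).
$$
Since $\Delta_{h+h'}-\Delta_h-\Delta_{h'}=\Delta_h\Delta_{h'}$, Lemma 7 applies to $B$. Let $\beta$ be the symmetrization of the resulting $d$-linear map. As $B$ is symmetric, $\operatorname{rank}(B-\beta)\le d!\,a_dr$.

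The polynomial $p_d(x)=\beta(x,\dots,x)/d!$ satisfies $\Delta_{h_1}\cdots\Delta_{h_d}p_d=\beta(h_1,\dots,h_d)$. Therefore
$$
\Delta_{h_1}\cdots\Delta_{h_d}(f-p_d)(x)=\Delta_x\Delta_{h_1}\cdots\Delta_{h_d}f(0)+(B-\beta)(h_1,\dots,h_d),
$$
which has rank at most $(1+d!\,a_d)r$. The induction hypothesis, applied to $f-p_d$, proves the theorem with $C_d=(1+d!\,a_d)\,C_{d-1}$. ∎

## VI. Conclusion and Future Direction

We have shown that a complex matrix-valued function on a countable abelian group, additive up to rank $r$, is within rank $O(r)$ of a homomorphism. The proof never has to guess that homomorphism or the directions in which it fails. The oracle problem selects both, and its optimality conditions turn a question about rank into an inequality in $L^2$.

The argument uses positivity, so it says nothing about fields of positive characteristic. Whether a universal linear bound holds there is a natural next question. It would also be of interest to find the best constant in Corollary 1, and to treat tensor-valued maps with errors measured in slice or partition rank.

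## References

[1] D. Kazhdan and T. Ziegler. Approximate cohomology. *Selecta Mathematica*, 24, 2018.

[2] D. H. Hyers. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences*, 27, 1941.

[3] J. Draisma, R. H. Eggermont, T. Seynnaeve, N. Tairi, and E. Ventura. Quasihomomorphisms from the integers into Hamming metrics. arXiv preprint, 2022.

[4] T. Seynnaeve, N. Tairi, and A. Vargas. One-quasihomomorphisms from the integers into symmetric matrices. arXiv preprint, 2023.

[5] H. Xu, C. Caramanis, and S. Sanghavi. Robust PCA via Outlier Pursuit. arXiv:1010.4237, 2010.

[6] M. Fazel, H. Hindi, and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. In *American Control Conference*, 2003.

[7] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15, 1987.

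[8] J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Annals of Statistics*, 19, 1991.

[9] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

[10] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013.

[11] S. Khot and D. Moshkovitz. NP-hardness of approximately solving linear equations over reals. In *STOC*, 2011.

[12] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47, 1993.

[13] H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37, 1962.

[14] M. Albert and J. A. Baker. Functions with bounded $n$th differences. *Annales Polonici Mathematici*, 43, 1983.

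## Appendix: Proof of Lemma 4

A surjection $\mathbb Z^a\to\mathbb Z^b$ splits, so $\Lambda$ consists of the first $b$ rows of a matrix in $GL_a(\mathbb Z)$. Discarding coordinates does not increase total variation distance. We may therefore assume that $a=b$ and $\Lambda\in GL_a(\mathbb Z)$.

Let $p$ be the density of $\Lambda\xi$. Put $Q=[-\tfrac12,\tfrac12)^a$ and $Q'=\Lambda Q-g$. Both sets are bounded fundamental domains for $\mathbb Z^a$, of volume one. Twice the total variation distance equals
$$
e_N(p)=\sum_{w\in\mathbb Z^a}\Big|\int_{(w+Q')/N}p-\int_{(w+Q)/N}p\,\Big|.
$$
The functional $e_N$ is a seminorm on $L^1(\mathbb R^a)$, and $e_N(p)\le2\|p\|_1$.

If $p$ is continuous with compact support, only $O(N^a)$ terms of the sum are nonzero. By uniform continuity, they are uniformly $o(N^{-a})$. Hence $e_N(p)\to0$ for such $p$. These functions are dense in $L^1$, so $e_N(p)\to0$ for every density $p$. ∎
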